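# The Cost of Evaluating Expected Myopic Gain for One Uniform Reward in an Acyclic MDP

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An agent that may ask a human operator about an unknown reward must first judge what the answer is worth. Expected Myopic Gain (EMG) expresses this worth as an integral, which can be sampled or evaluated exactly from policy change threshold points [1]. This paper asks how far these methods can be improved when the MDP is acyclic, each state has at most two actions and two successors, and the queried reward is uniform on [0,1].

We show that a small MDP can store the truth table of a Boolean circuit in its gain curve, with the entries losing only a constant factor in height. Three results follow.

- Suppose a randomized method sees only the optimal value and its slopes at responses of its choice. With $N$ states, accuracy $\epsilon$ takes $\min\{N^{1/6}\epsilon^{-1/3},\epsilon^{-2/5}\}$ such evaluations in the worst case, up to logarithmic factors, provided $N$ exceeds a constant multiple of $\log(1/\epsilon)$.
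- Suppose it may read the whole MDP. Ignoring factors quasi-polynomial in the input length, the exponent $2/5$ in the running time can be lowered if and only if the exponent 2 of Monte Carlo estimation can be lowered for all Boolean circuits.
- The exact gain can have exponentially many digits. Computing it is #P-hard even with probabilities in $\{0,\frac12,1\}$ and known rewards in $\{0,1\}$, which answers a question of Buchheim on stochastic linear programs with one random variable.

## 2 Background and Related Work

We work under the assumptions of [1]. A *domain* is a finite, acyclic, undiscounted MDP in which each state has at most two actions and at most two successors. Rewards lie in $[0,1]$ and are received on entering a state. The agent starts at $s_0$ and may ask for the reward of a state $s_q\ne s_0$. The response $o$ is exact, and its prior is uniform on $[0,1]$. Every other reward is known or replaced by its mean. When running time is discussed, all data are rational and written in binary.

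The *value of a state* is its own reward plus the optimal expected reward that follows, regarded as a function of $o$. We write $V(o)$ for the value of $s_0$. Backward induction computes $V(o)$ and its one-sided derivatives in polynomial time.

### 2.1 Preliminary Work Summary

#### 2.1.1 Query Evaluation

The value of a fixed policy is affine in $o$, and its slope is the probability of entering $s_q$. Hence $V$ is convex and piecewise linear, with slopes in $[0,1]$. Without an answer, the agent follows a policy that is optimal at $o=\frac12$. The expected myopic gain [2] is therefore

$$G(V)=\int_0^1V(o)\,do-V(\tfrac12).\tag{2.1}$$

Sampling estimates $G$ within $\epsilon$ using $O(\epsilon^{-2})$ policy computations. The method of [1] evaluates $G$ exactly, using one policy computation per *threshold point*, that is, per response at which the current policy stops being optimal. Theorem 3.2 of [1] states that there are no more threshold points than ancestors of $s_q$. We will see in Section 3.1 that this bound fails, so the cost of the integral has to be reconsidered.

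#### 2.1.2 Integrating Convex Functions

For general convex integrands, $M$ evaluations give optimal error of order $M^{-2}$ deterministically. Novak and Petras [3] obtained the order $M^{-5/2}$ for adaptive randomized methods, so the exponent $2/5$ is theirs. Lower bounds of this kind hide independent bumps in the integrand, following Bakhvalov [4]. They do not restrict the size of the integrand's description, and they do not apply to an algorithm that reads that description. Section 4 addresses both points.

#### 2.1.3 Hardness with One Random Parameter

The closest hardness result is due to Buchheim [5]. He proves that two-stage stochastic linear programming is #P-hard with a single uniform random variable. His reduction labels the vertices of a regular polygon by sequences of reflections, and it needs exponentially large numbers. He asks whether the problem is strongly #P-hard in dimension one, or in any fixed dimension. Earlier, Lawrence [6] showed that volumes of polytopes of growing dimension can have exponentially many digits.

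#### 2.1.4 Borrowed Tools

Repeated folding is a standard source of exponentially many linear pieces [7, 8], and labeling pieces by their folds appears in [5]. The protocol in Section 3.3 is the multilinear form of the protocol of Goldwasser, Kalai and Rothblum [9], built on sum-check [10]. Space-bounded public-coin verifiers, which can be viewed as MDPs, were studied by Condon [11] and by Fortnow and Lund [12]. Our contribution is to connect such a verifier to a single real reward without weakening the signal, and to derive the resulting bounds.

## 3 Programming the Gain Curve

We build domains from the terminal states upward. Given states with values $f$ and $g$, one new state can have any of the values

$$\max(f,g)+r,\qquad \lambda f+(1-\lambda)g+r\qquad(\lambda,r\in[0,1]).$$

The first is a choice between two deterministic actions, and the second is a single random action. All identities below are for $o\in[0,1]$.

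Averaging shrinks differences between values, and neither operation can amplify them. Simulating a circuit gate by gate would therefore lose a factor exponential in its depth. The bounds of Section 4 depend on avoiding this loss.

### 3.1 Introducing Labels

Let $s_q$ be terminal, with value $f_1=o$, and let a second terminal state have value $g_1=\frac12$. Define

$$f_{k+1}=\max(f_k,g_k),\qquad g_{k+1}=\tfrac12(f_k+g_k)+2^{-2k-1}.\tag{3.1}$$

Put $h_k=f_k-g_k$, and let $e_k(o)$ be the distance from $o$ to the nearest odd multiple of $2^{-k}$. We claim that

$$|h_k|=2^{1-k}e_k,\tag{3.2}$$

and that between consecutive multiples of $2^{1-k}$, the function $h_k$ is affine and changes sign at the midpoint.

This holds for $h_1=o-\frac12$. If it holds for $k$, then

$$h_{k+1}=\tfrac12|h_k|-2^{-2k-1}=2^{-k}(e_k-2^{-k-1}).$$

Between consecutive multiples of $2^{-k}$, the function $e_k$ moves between $0$ and $2^{-k}$ with slope $\pm1$. This proves the claim for $k+1$.

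Fix $n\ge1$ and divide $[0,1]$ into $2^n$ equal *cells*. The *label* of $o$ is the string $x(o)\in\{0,1\}^n$ with $x_k=1$ exactly when $h_k(o)>0$. It is constant in the interior of each cell. Each successive bit distinguishes the two halves of a dyadic interval, so every string labels exactly one cell.

Notice that $f_{n+1}=\frac12(f_n+g_n)+\frac12|h_n|$, where the first term is convex. Thus $f_{n+1}$ has a kink at each of the $2^{n-1}$ zeros of $h_n$, and each kink is a threshold point. With this state as the start, $s_q$ has only $2n-1$ ancestors, so the bound of [1] fails at $n=4$. Its proof assumes that each ancestor switches actions at most once. However, the action that makes $s_q$ more likely can change when the policy changes downstream.

### 3.2 The agent can be paid to report its label truthfully

Place a tent on every cell by setting

$$\tau(o)=2^{-n-1}\operatorname{dist}(o,2^{-n}\mathbb Z).$$

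Each tent has height $2^{-2n-2}$ and area $2^{-3n-3}$. Can a small domain switch these tents on and off according to their labels?

We begin with simple rules. A *read-once program* is a graph with layers $1,\dots,n+1$ and a start node in layer 1. Each node in layer $k\le n$ has edges marked 0 and 1 into the next layer. On input $x$, the program follows the edge marked $x_k$ at layer $k$, and outputs the bit written on its last node.

**Theorem 3.1:** For every $n\ge 1$ there are a function $B$ and a number $\rho\in[\frac12,1]$ with the following properties. For $\varphi:\{0,1\}^n\to[0,1]$, write

$$\langle\varphi\rangle(o)=B(o)+\rho\,\tau(o)\,\varphi(x(o)).$$

(a) If a read-once program with $m$ nodes computes $\varphi$, then a state with value $\langle\varphi\rangle$ can be built in polynomial time using $O(n+m)$ states.

(b) Given $\langle\varphi\rangle$ and $\langle\varphi'\rangle$, one more state gives either $\langle\max(\varphi,\varphi')\rangle$ or $\langle(\varphi+\varphi')/2\rangle$.

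(c) The numbers $\rho$ and $G(B)$ are dyadic rationals computable in time polynomial in $n$, and

$$G(\langle\varphi\rangle)=G(B)+\rho\,2^{-3n-3}\sum_x\varphi(x).\tag{3.3}$$

**Proof:** The agent will announce the bits of its label in order. After bit $k$, it is audited with probability $\lambda_k=2^{k-n-2}$. An audit sends it to $f_k$ if it announced 1 and to $g_k$ if it announced 0. For $k\le n$, the odd multiples of $2^{-k}$ lie in $2^{-n}\mathbb Z$, so (3.2) gives

$$\lambda_k|h_k|=2^{-n-1}e_k\ge\tau.\tag{3.4}$$

A false announcement thus costs at least a full tent. Yet $\sum_k\lambda_k<\frac12$, so most runs are never audited.

To make this precise, set $B_{n+1}=f_{n+2}$ and $\rho_{n+1}=1$. For $k=n,\dots,1$, set

$$B_k=\lambda_kf_{k+1}+(1-\lambda_k)B_{k+1},\qquad\rho_k=(1-\lambda_k)\rho_{k+1}.$$

Write $\langle\varphi\rangle_k=B_k+\rho_k\tau\varphi(x)$. Take $B=B_1$ and $\rho=\rho_1\ge1-\sum_k\lambda_k\ge\frac12$. We first prove a lemma.

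**Lemma 3.1:** Let $k\le n$. From states with values $\langle\varphi_0\rangle_{k+1}$ and $\langle\varphi_1\rangle_{k+1}$, three more states give $\langle\varphi\rangle_k$, where $\varphi(x)=\varphi_{x_k}(x)$.

**Proof:** Let the agent choose between two states with values

$$\lambda_kg_k+(1-\lambda_k)\langle\varphi_0\rangle_{k+1},\qquad\lambda_kf_k+(1-\lambda_k)\langle\varphi_1\rangle_{k+1},$$

called options 0 and 1. Since $f_{k+1}=\max(f_k,g_k)$, option $x_k$ is worth $B_k+\rho_k\tau\varphi_{x_k}(x)\ge B_k$. The other option is worth at most $B_k+\tau-\lambda_k|h_k|$, which is at most $B_k$ by (3.4). ∎

We now finish the theorem. We have $\operatorname{dist}(o,2^{-n}\mathbb Z)=2^{-n-1}-e_{n+1}$, so $\tau=2^{-2n-2}-\frac12|h_{n+1}|$. Consequently

$$\langle0\rangle_{n+1}=f_{n+2},\qquad\langle1\rangle_{n+1}=\tfrac12(f_{n+1}+g_{n+1})+2^{-2n-2}$$

are values of states. Use them for the last layer of the program, and apply Lemma 3.1 to every other node, working backward. This proves (a).

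Part (b) holds pointwise because $\rho\tau\ge0$.

Equation (3.3) follows from the area of a tent and from $\tau(\frac12)=0$. Finally, $\int_0^1|h_k|=4^{-k}$, so

$$\int_0^1 f_{k+1}=\tfrac12\int_0^1(f_k+g_k)+\tfrac12\,4^{-k}.$$

Together with the definitions of $g_k$, $B_k$ and $\rho_k$, this computes $\int_0^1B$, $B(\frac12)$ and $\rho$ as dyadic rationals with $O(n^2)$ bits. ∎

A conjunction of literals has a read-once program with two nodes per layer. By (a) and (b), a DNF formula $\varphi$ with at most $K$ terms, $K\ge 1$, therefore gives $V=\langle\varphi\rangle$ with $O(nK)$ states.

### 3.3 Every circuit can be written into the gain curve

For a general circuit, the agent will prove that its label is accepted. Circuits have gates of fan-in at most two, and $\mu(C)$ denotes the fraction of inputs accepted by $C$.

**Theorem 3.2:** Given a circuit $C$ with $n$ inputs and size at most $S$, where $S\ge\max(n,2)$, one can build in time $2^{O(\log^2S)}$ a domain with $V=\langle(1+C)/2\rangle$. In particular,

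$$G(V)=G(B)+\rho\,2^{-2n-4}\,(1+\mu(C)).\tag{3.5}$$

**Proof:** Arrange $C$ in layers $0,\dots,d$, each indexed by $\{0,1\}^\ell$, where $\ell\ge2$, $d\ge1$, and both $d$ and $2^\ell$ are $S^{O(1)}$. Layer 0 holds $x$, padded with zeros. Each later position is the AND or the NAND of a specified ordered pair of positions in the preceding layer. An AND with equal arguments copies a value forward. The output is position $0^\ell$ of layer $d$.

Let $\mathbb F$ be the field whose size is the least power of two that is at least $2\ell d(2\ell+1)$. For an input $x$, let $W_i:\mathbb F^\ell\to\mathbb F$ be the multilinear polynomial that agrees with layer $i$ on $\{0,1\}^\ell$.

Define multilinear polynomials $E_i,E_i'$ by their values at Boolean triples $(a,b,c)$. If position $a$ of layer $i$ has arguments $(b,c)$, then $(E_i,E_i')$ is $(0,1)$ for an AND and $(1,-1)$ for a NAND. Otherwise it is $(0,0)$. These polynomials do not depend on $x$. Put

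$$P_{i,z}(b,c)=E_i(z,b,c)+E_i'(z,b,c)\,W_{i-1}(b)\,W_{i-1}(c).$$

This has degree at most two in each of its $2\ell$ variables. Moreover,

$$W_i(z)=\sum_{b,c\in\{0,1\}^\ell}P_{i,z}(b,c),\tag{3.6}$$

because both sides are multilinear in $z$ and agree at Boolean $z$.

A *claim* is a tuple $(i,z,r,v)$, where $1\le i\le d$, $z\in\mathbb F^\ell$, $v\in\mathbb F$, and $r\in\mathbb F^j$ for some $0\le j\le2\ell$. It asserts that

$$\sum_{y\in\{0,1\}^{2\ell-j}}P_{i,z}(r,y)=v.$$

By (3.6), a claim with empty $r$ says that $W_i(z)=v$. We also allow *terminal claims* $W_0(z)=v$.

From a nonterminal claim, a round proceeds as follows. The agent chooses an allowed univariate polynomial $Q$, and then $t\in\mathbb F$ is drawn uniformly.

1. If $j<2\ell$, then $Q$ is allowed when $\deg Q\le2$ and $Q(0)+Q(1)=v$. The next claim is $(i,z,(r,t),Q(t))$.
2. If $j=2\ell$, write $r=(b,c)$. Then $Q$ is allowed when $\deg Q\le\ell$ and $E_i(z,b,c)+E_i'(z,b,c)Q(0)Q(1)=v$. The next claim is $W_{i-1}((1-t)b+tc)=Q(t)$.

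Assign each claim a *score*, which is a function of $x$. A terminal claim scores 1 if it is true and 0 otherwise. The score of any other claim is the maximum, over allowed $Q$, of the average score of the next claim. It is 0 if no $Q$ is allowed.

Fix $x$. In the two cases, define respectively

$$Q^*(t)=\sum_{y}P_{i,z}(r,t,y),\qquad Q^*(t)=W_{i-1}((1-t)b+tc).$$

In each case $Q^*$ meets the degree bound, and it is allowed exactly when the current claim is true. The next claim is true exactly when $Q(t)=Q^*(t)$.

By induction, true claims score 1. At a false claim, every allowed $Q$ differs from $Q^*$, so the two agree at no more than $\ell$ points. A false claim with $u$ rounds remaining therefore scores at most $u\ell/|\mathbb F|$.

The claim $W_d(0^\ell)=1$ has $d(2\ell+1)$ rounds remaining. It scores 1 if $C(x)=1$ and at most $\frac12$ otherwise. The maximum of its score and $\frac12$ is exactly $(1+C(x))/2$.

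It remains to build the states. A terminal claim is a linear equation in $x_1,\dots,x_n$ over $\mathbb F$. A read-once program with $|\mathbb F|$ nodes per layer decides it by storing the partial sum. Theorem 3.1(a) supplies $\langle\varphi\rangle$ for these scores and for the constants 0 and 1.

All other scores, and the constant $\frac12$, arise from these by maxima and by averages of a power-of-two number of terms. The lists of allowed polynomials do not depend on $x$. Theorem 3.1(b), applied along binary trees, therefore supplies all the remaining states. There are $|\mathbb F|^{O(\ell)}=2^{O(\log^2S)}$ triples of a claim, a polynomial and a field element, and each is processed in time $S^{O(1)}$. Equation (3.5) follows from (3.3). ∎

### 3.4 The exact gain is hard to compute and long to write

Exponentially many threshold points do not by themselves rule out a better exact method. The next theorem gives two obstacles to one.

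**Theorem 3.3:**

(a) Computing $G$ is #P-hard, even for domains with transition probabilities in $\{0,\frac12,1\}$ and known rewards in $\{0,1\}$.

(b) There are domains with $O(n)$ states, whose data are dyadic rationals with $O(n^2)$ bits, for which the reduced denominator of $G$ has $\Omega(2^n)$ digits.

**Proof:** (a) Counting the satisfying assignments of a DNF formula $\varphi$ is #P-hard, by complementation from CNF counting [13]. Equation (3.3) recovers this count from $G(\langle\varphi\rangle)$.

The construction uses only mixtures with a weight $2^{-j}$ and nonzero known rewards $2^{-j}$, where $j=O(n)$. Starting from $f$ and averaging $j$ times with $g$ gives $2^{-j}f+(1-2^{-j})g$. Mixing $f+1$ with $f$ in this way gives $f+2^{-j}$. These replacements leave only the stated numbers, at polynomial cost.

(b) Put $a_{n+1}=0$ and $a_k=(x_k+a_{k+1})/2$. Suppose we have $\langle0\rangle_{k+1}$, $\langle1\rangle_{k+1}$ and $\langle a_{k+1}\rangle_{k+1}$. Average the last with each of the first two, and apply Lemma 3.1 to obtain $\langle a_k\rangle_k$. The lemma also gives $\langle0\rangle_k$ and $\langle1\rangle_k$. Thus $O(n)$ states suffice for

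$$V=\max(\langle a_1\rangle,\langle0\rangle+\theta),\qquad\theta=\rho\,2^{-3n-2}.$$

For each $0\le j<2^n$, exactly one cell has $a_1=j2^{-n}$. There $V=B+\theta\max(ju,1)$, where $u=2^{2n+2}\tau$ is uniform on $[0,1]$ when $o$ is uniform in the cell. For $j\ge1$, the mean of $\max(ju,1)$ is $j/2+1/(2j)$. Hence

$$G(V)=(\text{a dyadic rational})+\theta\,2^{-n-1}\sum_{j=1}^{2^n-1}\frac1j.$$

A prime strictly between $2^{n-1}$ and $2^n$ divides exactly one of these $j$. It therefore divides the denominator of $G(V)$, unless it divides the numerator of $\rho$. By Chebyshev's estimates, the product of these primes is $2^{\Omega(2^n)}$. The numerator of $\rho$ is only $2^{O(n^2)}$. ∎

**Corollary 3.1:** Two-stage stochastic linear programming with fixed recourse and one uniform random variable is strongly #P-hard.

**Proof:** For a domain from part (a), let $R$ and $T$ be the reward and transition functions. Then $V(o)$ is the minimum of $y_{s_0}$ over $y\ge0$, subject to

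$$y_s\ge R(s)+\sum_{s'}T(s,a,s')y_{s'}$$

for all states and actions, with an empty sum at terminal states. After doubling and adding slack variables, all coefficients lie in $\{0,\pm1,\pm2\}$, and $o$ occurs only on the right-hand side. The expected optimum is $G+V(\frac12)$, so evaluating it is strongly #P-hard.

We pass to optimization as in [5]. Multiply all rewards by a first-stage variable $w_0\in[0,1]$, and minimize $w_0(\int_0^1V-c)$. An optimal $w_0$ certifies either $\int_0^1V\le c$ or $\int_0^1V\ge c$. Since $0\le V<2$, bisection on $c$ recovers the count in $O(n)$ steps. For $c=\sum_{i\ge0}c_i2^{-i}$ with $c_i\in\{0,1\}$, write $cw_0=\sum_ic_iw_i$ and impose $2w_{i+1}=w_i$. All coefficients remain bounded. ∎

## 4 Comparing methods for approximating expected gain

We now ask what accuracy $\epsilon$ costs. Errors are additive, costs are worst case, and randomized methods must succeed with probability at least $\frac23$.

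An *evaluation* at $o\in[0,1]$ returns $V(o)$ and its one-sided derivatives within $[0,1]$. It costs one policy computation. The sampling method uses only evaluations. The threshold method also reads Q values inside the domain, so it belongs to the wider class treated in Section 4.3.

### 4.1 The gain integral reduces to the mean of a bounded function

Our upper bounds use interpolation followed by importance sampling, which recovers the rate of [3].

Fix an integer $M\ge1$, and let $\bar V$ be the piecewise linear interpolant of $V$ at the points $i/M$. Put $p_0=0$ and $p_M=1$. For $0<i<M$, let $p_i$ be the right derivative of $V$ at $i/M$. Set $z_i=\frac12(p_i+i/M)$, and let $\psi$ be the increasing bijection of $[0,1]$ that interpolates $\psi(z_i)=i/M$ linearly. Define

$$Y(z)=2M^2\,\psi'(z)\,(\bar V-V)(\psi(z)),\qquad Y(z_i)=0.\tag{4.1}$$

**Lemma 4.1:** We have $\psi'\le2$ and $0\le Y\le1$. The total variation of $Y$ is at most $2M$, and

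$$G=\int_0^1\bar V-V(\tfrac12)-\frac1{2M^2}\int_0^1Y.\tag{4.2}$$

**Proof:** Let $\Delta_i=p_i-p_{i-1}\ge0$. On $[(i-1)/M,i/M]$, the function $\bar V-V$ is concave and vanishes at both ends, and its slope falls by at most $\Delta_i$. It therefore lies between $0$ and $\Delta_i/(4M)$.

On $(z_{i-1},z_i)$ we have $\psi'=2/(1+M\Delta_i)$, so $0\le Y\le M\Delta_i/(1+M\Delta_i)\le1$. On each of these $M$ intervals, $Y$ is concave and vanishes at the ends, so its variation there is at most 2. Substituting $o=\psi(z)$ gives (4.2). ∎

Dropping the last term of (4.2) gives a deterministic method with $O(\epsilon^{-1/2})$ evaluations. Alternatively, average $Y$ at $M$ random points. By Chebyshev's inequality, this estimates $\int_0^1Y$ within $M^{-1/2}$ with probability at least $\frac34$. Taking $M=\lceil\epsilon^{-2/5}\rceil$ gives a randomized method with $O(\epsilon^{-2/5})$ evaluations.

### 4.2 The number of evaluations grows with the sixth root of the number of states

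One might hope that a small domain needs only a few evaluations, whatever the accuracy. In fact, $O(\log(1/\epsilon))$ states already force $\Omega(\epsilon^{-1/3})$ of them.

**Theorem 4.1:** Let $q(N,\epsilon)$ be the least number of evaluations with which a randomized method, knowing only $N$ and $\epsilon$, estimates $G$ within $\epsilon$ on every domain with at most $N$ states. Put $L=\log_2(1/\epsilon)$. There is an absolute constant $c$ such that, for sufficiently small $\epsilon$ and all $N\ge cL$,

$$\Omega\!\left(\min\{(N/L)^{1/6}\epsilon^{-1/3},\ \epsilon^{-2/5}\}\right)\le q(N,\epsilon)\le O\!\left(\min\{(NL)^{1/6}\epsilon^{-1/3},\ \epsilon^{-2/5}\}\right).$$

**Proof of the lower bound:** Choose $c_1$ so that Section 3.2 uses at most $c_1nK$ states for a DNF formula with at most $K$ terms. Take $c=400c_1$, and put $K_0=\lfloor N/(c_1L)\rfloor\ge400$. Let $M=2^n$ be the largest power of two satisfying

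$$M\le\min\left\{\left(\frac{\sqrt{K_0}}{640\epsilon}\right)^{1/3},\ (640\epsilon)^{-2/5}\right\},$$

and let $K=\min(K_0,M)$. For small $\epsilon$, we have $n\le L$, $K\ge400$, and

$$16\epsilon M^3\le\sqrt K/40.\tag{4.3}$$

It suffices to rule out a method that uses at most $M/4$ evaluations.

Set each $\varphi(x)$ to 1 independently with probability $\kappa=K/(10M)$, and to 0 otherwise. Run the method on $\langle\varphi\rangle$, stopping it if it exceeds its budget. By Markov's inequality, $\varphi$ has at most $K$ ones with probability at least $\frac9{10}$. In that event, $\langle\varphi\rangle$ is the value of a domain with at most $N$ states. The method therefore succeeds with probability at least $\frac35$. By (3.3) and (4.3), success determines $\sum_x\varphi(x)$ within $\sqrt K/40$.

Each evaluation can be answered by exposing $\varphi$ on at most two cells. Condition on the method's random bits and on all exposed values. At least $M/2$ values remain, and they are still independent. Their sum is binomial with variance

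$$\sigma^2\ge\tfrac M2\kappa(1-\kappa)\ge K/25.$$

A binomial variable takes any one value with probability at most $1/\sigma$. Indeed, its characteristic function has modulus at most $e^{-2\sigma^2t^2/\pi^2}$ on $[-\pi,\pi]$, and Fourier inversion gives the bound $\sqrt{\pi/8}/\sigma$.

At most $\sqrt K/20+1\le\sqrt K/10$ values of the remaining sum make the answer correct. The success probability is thus at most $(\sqrt K/10)(5/\sqrt K)=\frac12$, a contradiction.

**Proof of the upper bound:** Section 4.1 gives $O(\epsilon^{-2/5})$, and this is the smaller term when $N>\epsilon^{-2/5}$. So assume $N\le\epsilon^{-2/5}$. We will learn an approximation to $Y$ by the Occam argument [14], and then sample only the difference.

Put $\delta=\epsilon^3/4$. Round each known reward, and the one free transition probability of each action, to a multiple of $\zeta=1/\lceil2N^2/\delta\rceil$. Values lie in $[0,N]$, so each step of backward induction adds error at most $(N+1)\zeta$. The total error is at most $\delta$.

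A rounded domain is described by $O(NL)$ bits. Hence there is a family $\mathcal H$, depending only on $N$ and $\epsilon$, with $D=\ln|\mathcal H|=O(NL)$, such that every possible $V$ is uniformly within $\delta$ of some member.

Take $M=\lceil(\sqrt{D+4}/\epsilon)^{1/3}\rceil$. If $M>\epsilon^{-2/5}$, use Section 4.1. Otherwise, compute $\bar V$, $\psi$ and $V(\frac12)$. For $U\in\mathcal H$, define $Y_U$ by replacing $V$ with $U$ in (4.1), keeping $\bar V$ and $\psi$ fixed, and clipping the result to $[0,1]$. Some $U$ satisfies $|Y_U-Y|\le4M^2\delta\le1/M$ everywhere.

Evaluate $Y$ at $M$ independent uniform points, and select any $U$ with $|Y_U-Y|\le1/M$ at all of them. A fixed $U$ that violates this inequality on a set of measure greater than $(D+3)/M$ survives with probability at most $e^{-D-3}$. So, except with probability $e^{-3}$, the selected $U$ satisfies

$$\int_0^1(Y-Y_U)^2\le\frac{D+3}M+\frac1{M^2}\le\frac{D+4}M.$$

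The integral of $Y_U$ needs no further evaluations. Add to it the average of $Y-Y_U$ at $M$ fresh uniform points. With probability at least $\frac34$, the result is within $2\sqrt{D+4}/M$ of $\int_0^1Y$.

By (4.2), the error in $G$ is then at most $\sqrt{D+4}/M^3\le\epsilon$. We used $O(M)$ evaluations and succeeded with probability at least $\frac34-e^{-3}>\frac23$. ∎

### 4.3 Reading the domain lowers the exponent exactly when Monte Carlo can be beaten

Theorem 4.1 counts only evaluations. Its upper bound searches a very large family, and its lower bound hides the domain from the method. We now give the method the whole domain and charge for all computation.

Accuracies are powers of two, with the exponent given in unary. We write $O^*(t)$ for $t\cdot2^{(\log I)^{O(1)}}$, where $I$ is the input length. Section 4.1 estimates $G$ in randomized time $O^*(\epsilon^{-2/5})$ and in deterministic time $O^*(\epsilon^{-1/2})$. For a circuit with $n$ inputs, sampling estimates $\mu(C)$ within $\eta$ in time $O^*(\eta^{-2})$, and enumeration takes time $O^*(2^n)$.

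**Theorem 4.2:** For randomized algorithms, the following are equivalent.

(a) For some $\beta<\frac25$, the gain of every domain can be estimated within any given $\epsilon$ in time $O^*(\epsilon^{-\beta})$.

(b) For some $\alpha<2$, the mean of every circuit can be estimated within any given $\eta$ in time $O^*(\eta^{-\alpha})$.

For deterministic algorithms, the following are equivalent.

(c) For some $\beta<\frac12$, the gain of every domain can be estimated within any given $\epsilon$ in time $O^*(\epsilon^{-\beta})$.

(d) For some $\delta\in(0,1)$, the mean of every $n$-input circuit can be estimated within $2^{-\delta n}$ in time $O^*(2^{(1-\delta)n})$.

**Proof:** We may assume that $\alpha$ and $\beta$ are positive. By taking medians, we may also assume that randomized algorithms fail with probability at most $\frac1{10}$. Theorem 3.2 turns circuits into domains, and the following lemma goes the other way.

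**Lemma 4.2:** Given a domain and powers of two $M\ge1$ and $\eta\le\frac12$, one can build a circuit $C$ with $\log_2(2M/\eta^2)$ inputs such that $|\mu(C)-\int_0^1Y|\le2\eta$. The time is polynomial in the length of the domain and in $\log(M/\eta)$.

**Proof:** The input encodes a multiple $z$ of $\eta/(2M)$ and a multiple $y$ of $\eta$, both in $[0,1)$. The circuit accepts when $y<Y(z)$.

To compute $Y(z)$, locate $z$ among the increasing numbers $z_i$ by binary search, computing each $z_i$ only when it is needed. This takes $O(1+\log M)$ evaluations. The test thus runs in polynomial time and can be compiled into a circuit in polynomial time.

Discretizing $z$ changes the mean by at most $\eta$, by the variation bound of Lemma 4.1. Discretizing $y$ changes it by at most $\eta$ more. ∎

*(a) implies (b).* Let $C$ have $n$ inputs. Choose $m$ with $40\eta^{-2}\le2^m<80\eta^{-2}$. Choose a uniformly random affine map $A:\mathbb F_2^m\to\mathbb F_2^n$, and put $C'=C\circ A$. The points $A(y)$ are uniform and pairwise independent. By Chebyshev's inequality, $|\mu(C')-\mu(C)|\le\eta/2$ except with probability $\frac1{40}$.

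Apply Theorem 3.2 to $C'$, and estimate the gain within

$$\epsilon=\eta\,2^{-2m-6}=\Theta(\eta^5).$$

By (3.5), this gives $\mu(C')$ within $\eta/2$. Quasi-polynomial bounds are closed under composition, so the time is $O^*(\eta^{-5\beta})$, and $5\beta<2$.

*(b) implies (a).* Put $\beta=\alpha/(2\alpha+1)<\frac25$. Let $M$ be the least power of two that is at least $\epsilon^{-\beta}$. Let $\eta$ be the largest power of two that is at most $\min(\frac12,\epsilon M^2/2)$, so that $\eta=\Theta(\epsilon^{1/(2\alpha+1)})$.

Computing the first two terms of (4.2) takes time $O^*(M)$. Lemma 4.2 and (b) give $\int_0^1Y$ within $3\eta$ in time $O^*(\eta^{-\alpha})$. Both times are $O^*(\epsilon^{-\beta})$, and the error in $G$ is at most $3\eta/(2M^2)\le\epsilon$.

*(c) implies (d).* Choose $\delta>0$ with $(2+\delta)\beta\le1-\delta$. Apply Theorem 3.2 to $C$, and take $\epsilon=2^{-2n-5-\lceil\delta n\rceil}$. By (3.5), we obtain $\mu(C)$ within $2^{-\delta n}$ in time $O^*(2^{(1-\delta)n})$.

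*(d) implies (c).* For $M=2^a$ with $a\ge 1$, apply Lemma 4.2 with $\eta=2^{-\lceil\delta a/2\rceil}$. The circuit has $n$ inputs, where $a\le n\le(1+\delta)a+3$. By (d), we obtain $\int_0^1Y$ within $2\eta+2^{-\delta n}\le3M^{-\delta/2}$ in time $O^*(M)$.

Equation (4.2) then gives $G$ within $2M^{-2-\delta/2}$ in total time $O^*(M)$. Hence (c) holds with $\beta=1/(2+\delta/2)$. ∎

Statement (d) has a known consequence. Williams [15] proved that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ if the means of $n$-input circuits of every fixed polynomial size can be estimated deterministically within $\frac16$ in time $2^n/n^{\omega(1)}$. Any deterministic gain algorithm as in (c) would therefore prove this separation.

## 5 Conclusion

Acyclicity, two actions per state and a uniform prior do not make exact gain evaluation efficient. The problem is strongly #P-hard, and the answer may be too long to write as a fraction.

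Approximation can be much faster than plain sampling. For methods based on evaluations, we determined the cost in terms of both accuracy and domain size, up to a factor $O(\log^{1/3}(1/\epsilon))$, once $N\ge c\log_2(1/\epsilon)$. That bound is unconditional.

For methods that read the domain, we proved an equivalence and not an unconditional time bound. Up to quasi-polynomial factors, lowering the exponent $2/5$ is the same problem as beating Monte Carlo on arbitrary circuits. We know of no algorithm that does so.

## 6 Future Work

The logarithmic gap in Theorem 4.1 remains open. Our approximation bounds also assume a uniform prior, and it would be useful to know how they change for the Dirichlet-based priors described in [1].

## 7 References

[1] Project report on policy change threshold points for Expected Myopic Gain (the source paper; the available copy gives no title or author).

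[2] Maxim, Durfee, and Singh. Selecting Operator Queries Using Expected Myopic Gain. Manuscript, 2009, as cited in [1].

[3] E. Novak and K. Petras. Optimal stochastic quadrature formulas for convex functions. *BIT* 34, 1994.

[4] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, no. 4, 1959.

[5] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, version of October 2026.

[6] J. Lawrence. Polytope volume computation. *Mathematics of Computation* 57, 1991.

[7] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

[8] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[9] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM* 62, 2015.

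[10] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM* 39, 1992.

[11] A. Condon. *Computational Models of Games.* MIT Press, 1989.

[12] L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science* 113, 1993.

[13] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8, 1979.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[15] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing* 42, 2013.
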